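# A Short Proof of the Regret Bounds for Contextual Bandit Problem with Piled Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the linear contextual bandit problem in which rewards arrive in $T$ piles of size $n$. Huang and Lin gave the regret bound $\mathcal{O}(\sqrt{dn^2TK\ln^3(nTK/\delta)})$ for LinUCB and for its pseudo-reward variant LinUCBPR-ER, each run under a master algorithm. We give a short, self-contained proof of both bounds. The proof tracks one number per pile, which is the trace of a positive semidefinite matrix. This number controls the regret of the pile, the growth of a determinant, and the effect of the pseudo rewards. No eigenvalue perturbation and no stage-by-stage counting are needed. An example shows that the bounds fail without the master algorithm.

**Keywords:** contextual bandit, piled rewards, regret analysis

## 1 Introduction

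In the contextual bandit problem, a learner repeatedly sees a *context*, picks one of $K$ *actions*, and is told the *reward* of that action only. When the expected rewards are linear in a $d$-dimensional context, LinUCB [11] balances exploration and exploitation by adding an uncertainty bonus to a ridge estimate. Regret proportional to $\sqrt d$ is obtained by running it under the multi-stage master algorithm of Auer [2]. The combination is called SupLinUCB [4].

Huang and Lin [8], motivated by online advertising, let the rewards arrive in piles. They consider LinUCB, which is frozen between piles, and LinUCBPR-ER, which meanwhile trains on its own predictions. Their Theorems 1 and 2 give the bound in the abstract for the master versions of these algorithms. The proof uses lemmas from [2,4] to compare the eigenvalues of consecutive matrices, sums the relative increments, bounds the number of steps in each stage, and then recombines the stages.

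Several works treat related settings. Han et al. [7] obtain a bound that is additive in the pile size for a frozen algorithm, through a refined matrix analysis. Desautels et al. [5] and Chan et al. [3] analyze updates of the uncertainty within a pile, with confidence sets that cost an extra square root of the dimension in the present model. The determinant argument of [1] can replace the eigenvalue lemmas in [8], but this substitution leaves the count for each stage in place and does not account for pseudo rewards.

In this paper, we place the matrices of all stages and all actions in one block-diagonal matrix and look at its relative increase $\mathbf M$ over one pile. Both theorems then rest on the elementary inequalities

$$\mathbf M\preceq(\operatorname{tr}\mathbf M)\,\mathbf I,\qquad \det(\mathbf I+\mathbf M)\ge 1+\operatorname{tr}\mathbf M .$$

They replace the eigenvalue comparison, the count for each stage, and the recombination. At no extra cost, they also give an additive bound like that of [7] and supply a step that is missing from the pseudo-reward analysis in [8].

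The ingredients are known. Lemmas 1 and 2 below are the confidence and elimination arguments of [2,4], reproved in full, the first with the standard device of reward tables [10]. Kakade et al. [9, Appendix B.3] use the determinant inequality in the same way for episodic control. Setting aside the rounds in which a matrix grows substantially follows the doubling arguments of [1,3]. Our contribution is the observation that one trace does all of the remaining work, for all stages and both algorithms.

Section 2 fixes the model, and Section 3 states the algorithms. Section 4 proves the two theorems. Section 5, which the proofs do not use, shows that the master cannot be dropped. Section 6 concludes.

## 2 Preliminaries

Write $[K]=\{1,\dots,K\}$, and write $\mathbf A\preceq\mathbf B$ when $\mathbf B-\mathbf A$ is positive semidefinite. There are $K\ge2$ actions and $T$ rounds. Round $t$ consists of the steps $t_1,\dots,t_n$, so there are $N=nT$ steps in total. At step $\tau$, the learner sees $\mathbf x_\tau\in\mathbb R^d$ and chooses $a_\tau\in[K]$. The reward $r_{\tau,a_\tau}$ is revealed when the round ends. The rewards satisfy

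$$r_{\tau,a}=\mathbf x_\tau^\top\mathbf u_a+\eta_{\tau,a},\qquad \|\mathbf x_\tau\|\le1,\quad\|\mathbf u_a\|\le1 .$$

As in the analysis of [4], on which [8] relies, the contexts are arbitrary but fixed in advance, and the noise vectors $(\eta_{\tau,a})_{a\in[K]}$ are independent across steps. Call $Z$ *$\rho$-sub-Gaussian* if $\mathbb E e^{\lambda Z}\le e^{\lambda^2\rho^2/2}$ for all real $\lambda$. Markov's inequality then gives, for $\ell>0$,

$$\Pr\big(Z>\rho\sqrt{2\ell}\big)\le e^{-\ell}. \tag{1}$$

We assume that each $\eta_{\tau,a}$ is 1-sub-Gaussian. This covers rewards in $[0,1]$ or in $[-1,1]$.

Let $a_\tau^*$ maximize $\mathbf x_\tau^\top\mathbf u_a$. The *gap* of action $a$ is $\mathbf x_\tau^\top(\mathbf u_{a_\tau^*}-\mathbf u_a)\in[0,2]$, and $\Delta_\tau$ denotes the gap of $a_\tau$. Then

$$\mathit{Regret}=\sum_\tau\big(r_{\tau,a^*_\tau}-r_{\tau,a_\tau}\big)=\sum_\tau\Delta_\tau+Y,\qquad Y=\sum_\tau\big(\eta_{\tau,a^*_\tau}-\eta_{\tau,a_\tau}\big). \tag{2}$$

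Given the past and $a_\tau$, the $\tau$-th term of $Y$ is 2-sub-Gaussian by the Cauchy–Schwarz inequality. Conditioning step by step shows that $Y$ is $2\sqrt N$-sub-Gaussian.

## 3 Analyzed Algorithms

The master has parameters $\alpha>0$ and $\gamma\in(0,1]$, where the proof in [8] uses $\gamma=1/\sqrt T$. Let $S$ be the least positive integer with $2^{-S}\le\gamma$. For each stage $s\in[S]$ and action $a$, the master keeps a *bin* $(s,a)$ of steps, which is initially empty.

Let the rows of $\mathbf X$ and the entries of $\mathbf r$ be the contexts and rewards of the steps stored in bin $(s,a)$ before round $t$. For a step $\tau$ of round $t$, define

$$\mathbf A^s_{t,a}=\mathbf I_d+\mathbf X^\top\mathbf X,\qquad \mathbf w^s_{t,a}=(\mathbf A^s_{t,a})^{-1}\mathbf X^\top\mathbf r,\qquad c^s_{\tau,a}=\sqrt{\mathbf x_\tau^\top(\mathbf A^s_{t,a})^{-1}\mathbf x_\tau}.$$

*SupLinUCB* runs Algorithm 1 with

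$$\mathit{width}^s_{\tau,a}=(1+\alpha)\,c^s_{\tau,a},\qquad \mathit{ucb}^s_{\tau,a}=\mathbf x_\tau^\top\mathbf w^s_{t,a}+\mathit{width}^s_{\tau,a}.$$

These are the values computed by BaseLinUCB in [8], whose $dK$-dimensional matrix has the diagonal blocks $\mathbf A^s_{t,a}$.

> **Algorithm 1** The master of [2,4] at step $\tau$
>
> Start with the candidate set $C=[K]$. For $s=1,2,\dots$:
>
> 1. If $\mathit{width}^s_{\tau,a}\le\gamma$ for all $a\in C$, play a candidate with the largest $\mathit{ucb}^s_{\tau,a}$, store nothing, and stop.
> 2. Otherwise, if $\mathit{width}^s_{\tau,a}>2^{-s}$ for some $a\in C$, play the first such $a$, store $\tau$ in bin $(s,a)$, and stop.
> 3. Otherwise, keep in $C$ only the actions $a$ with $\mathit{ucb}^s_{\tau,a}\ge\max_{b\in C}\mathit{ucb}^s_{\tau,b}-2^{1-s}$.

The loop stops by stage $S$. In line 2, any selection rule that looks only at the candidates and their widths works equally well.

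*SupLinUCBPR-ER*, which [8] defines by analogy, adds the pseudo-reward update to each bin. A stored step enters the ridge regression of its bin immediately, with the current prediction of that bin as its reward. The widths and upper bounds are computed from the updated regressions. True rewards replace the pseudo rewards when the round ends.

## 4 Theoretical Analysis

Fix $\delta\in(0,1)$, and set

$$L=\ln\frac{4NKS}{\delta},\qquad \alpha=1+2\sqrt L,\qquad G=dKS\log_2(1+N).$$

### 4.1 Regret for SupLinUCB with piled rewards

We first show that the ridge estimates are accurate.

**Lemma 1.** *With probability at least $1-\delta/2$, for every round $t$, every step $\tau$ of that round, and every bin $(s,a)$,*

$$\big|\mathbf x_\tau^\top(\mathbf w^s_{t,a}-\mathbf u_a)\big|\le(1+\sqrt{2L})\,c^s_{\tau,a}.$$

*Proof.* Draw independent copies $\eta^0,\dots,\eta^S$ of the whole noise table. Let a step $\tau$ use the noise vector $\eta^s_\tau$ if it is stored at stage $s$, and $\eta^0_\tau$ if it is not stored. The choice of table depends only on the noise of earlier steps, so the law of the process is unchanged.

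Fix $\tau,s,a$ and condition on $\eta^1,\dots,\eta^{s-1}$. The stages below $s$ read rewards only from these tables. Stage $s$ decides what to store from its candidates and their widths, without reading its own rewards. By induction over the steps, the steps stored in every bin of stages $1,\dots,s$ are therefore determined. Hence, for bin $(s,a)$, the matrix $\mathbf X$ is fixed and $\mathbf r=\mathbf X\mathbf u_a+\boldsymbol\epsilon$, where the entries of $\boldsymbol\epsilon$ are independent and 1-sub-Gaussian.

With $\mathbf v=(\mathbf A^s_{t,a})^{-1}\mathbf x_\tau$, we have

$$\mathbf x_\tau^\top(\mathbf w^s_{t,a}-\mathbf u_a)=(\mathbf X\mathbf v)^\top\boldsymbol\epsilon-\mathbf v^\top\mathbf u_a,\qquad \|\mathbf X\mathbf v\|^2+\|\mathbf v\|^2=(c^s_{\tau,a})^2 .$$

Thus $(\mathbf X\mathbf v)^\top\boldsymbol\epsilon$ is $c^s_{\tau,a}$-sub-Gaussian and $|\mathbf v^\top\mathbf u_a|\le c^s_{\tau,a}$. By (1), the claim fails for $(\tau,s,a)$ with probability at most $2e^{-L}$. A union bound over the $NKS$ triples finishes the proof. ∎

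Accurate estimates make the gap of the chosen action small.

**Lemma 2.** *Suppose that $0\le \mathit{ucb}^s_{\tau,a}-\mathbf x_\tau^\top\mathbf u_a\le2\,\mathit{width}^s_{\tau,a}$ for all $s$ and $a$. Then $\Delta_\tau\le8\,\mathit{width}^s_{\tau,a_\tau}$ if $\tau$ is stored at stage $s$, and $\Delta_\tau\le2\gamma$ if $\tau$ is not stored.*

*Proof.* Consider a stage at which $a^*_\tau\in C$ and all candidates have width at most $\varepsilon$. Write $\mu_a=\mathbf x_\tau^\top\mathbf u_a$ and $U=\max_{b\in C}\mathit{ucb}_b$, omitting $\tau$ and $s$. For every $a\in C$,

$$\mu_{a^*}\le \mathit{ucb}_{a^*}\le U\le\mu_{a^*}+2\varepsilon,\qquad \mu_{a^*}-\mu_a\le U-\mathit{ucb}_a+2\varepsilon .$$

Taking $\varepsilon=2^{-s}$ shows that line 3 keeps $a^*_\tau$ and keeps only actions with gap at most $4\cdot2^{-s}$. So $a_\tau^*$ is never removed, and all candidates at stage $s$ have gap at most $8\cdot2^{-s}$, which is trivial for $s=1$. This gives the first claim, since line 2 plays an action of width above $2^{-s}$. Taking $\varepsilon=\gamma$ gives the second. ∎

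We now attach one number to each pile. Let $c_\tau=c^s_{\tau,a_\tau}$ if $\tau$ is stored at stage $s$, and let $c_\tau=0$ if $\tau$ is not stored. Define

$$h_t=\sum_{i=1}^n c_{t_i}^2 .$$

**Lemma 3.** *Every bin satisfies $\mathbf A^s_{t+1,a}\preceq(1+h_t)\mathbf A^s_{t,a}$ in every round. Moreover, $\sum_{t=1}^T\min\{1,h_t\}\le G$.*

*Proof.* Let $\mathbf B_t$ be the block-diagonal matrix whose blocks are all $KS$ matrices $\mathbf A^s_{t,a}$. Each step $\tau$ stored in round $t$ adds $\mathbf x_\tau\mathbf x_\tau^\top$ to one block. Therefore

$$\mathbf B_t^{-1/2}\,\mathbf B_{t+1}\,\mathbf B_t^{-1/2}=\mathbf I+\mathbf M,\qquad\text{where }\mathbf M\succeq\mathbf 0\text{ and }\operatorname{tr}\mathbf M=h_t .$$

The eigenvalues of $\mathbf M$ are nonnegative and sum to $h_t$. So $\mathbf M\preceq h_t\mathbf I$, which is the first claim, and $\det(\mathbf I+\mathbf M)\ge1+h_t$. Since $\mathbf B_1=\mathbf I$ and $\mathbf B_{T+1}\preceq(1+N)\mathbf I$,

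$$\prod_{t=1}^T(1+h_t)\le\det\mathbf B_{T+1}\le(1+N)^{dKS}=2^G .$$

The second claim follows from $\min\{1,h\}\le\log_2(1+h)$ for $h\ge0$. ∎

**Theorem 1.** *With probability at least $1-\delta$, SupLinUCB satisfies*

$$\mathit{Regret}\le 8(1+\alpha)\sqrt{NG}+2\gamma N+2n\min\{G,T\}+\sqrt{8NL}. \tag{3}$$

*In particular, for any $\gamma\in[1/\sqrt{nT},\,1/\sqrt T]$, we have $\alpha=\mathcal O(\sqrt{\ln(nTK/\delta)})$ and the regret is $\mathcal O(\sqrt{dn^2TK\ln^3(nTK/\delta)})$.*

*Proof.* Call round $t$ *light* if $h_t\le1$. We use only the following bounds on the widths, which are immediate for SupLinUCB:

$$(1+\sqrt{2L})\,c^s_{\tau,a}\le \mathit{width}^s_{\tau,a}\le(1+\alpha)\,c^s_{\tau,a}\qquad\text{in light rounds}. \tag{4}$$

On the event of Lemma 1, the lower bound in (4) lets us apply Lemma 2 to every step of a light round. The upper bound then gives $\Delta_\tau\le8(1+\alpha)c_\tau+2\gamma$. By Lemma 3, the values $c_\tau^2$ of these steps sum to at most $G$. By the Cauchy–Schwarz inequality, their gaps sum to at most $8(1+\alpha)\sqrt{NG}+2\gamma N$.

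Again by Lemma 3, at most $\min\{G,T\}$ rounds are not light, and the gaps in each of them sum to at most $2n$. Finally, (1) gives $Y\le\sqrt{8NL}$ except with probability $e^{-L}\le\delta/2$. Substituting into (2) proves (3).

For $\gamma$ in the stated range, $S$, $L$ and $\log_2(1+N)$ are all $\mathcal O(\ln(nTK/\delta))$. The last assertion follows from $\gamma N\le n\sqrt T$ and $\min\{G,T\}\le\sqrt{GT}$. ∎

For $\gamma=1/\sqrt{nT}$, the bound (3) is

$$\mathcal O\Big(\sqrt{dnTK\ln^3(nTK/\delta)}+ndK\ln^2(nTK/\delta)\Big).$$

Thus piling costs only an additive term, as in [7], in place of the factor $\sqrt n$ in [8].

### 4.2 Regret for SupLinUCBPR-ER with piled rewards

Let $\hat c^s_{\tau,a}$ be the uncertainty of $\mathbf x_\tau$ in the regression of bin $(s,a)$ that includes the pseudo rewards. The width is now $(1+\alpha)\hat c^s_{\tau,a}$.

Huang and Lin observe that pseudo rewards preserve the estimate and can only reduce the uncertainty. A narrower interval around the same estimate need not contain the true mean, so a lower bound on $\hat c^s_{\tau,a}$ is also required. The number $h_t$ provides one.

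**Lemma 4.** *At every step $\tau$ of round $t$, the weight vector of bin $(s,a)$ equals $\mathbf w^s_{t,a}$, and*

$$c^s_{\tau,a}/\sqrt{1+h_t}\le\hat c^s_{\tau,a}\le c^s_{\tau,a}.$$

*Proof.* If $\mathbf A\mathbf w=\mathbf b$, then $(\mathbf A+\mathbf x\mathbf x^\top)\mathbf w=\mathbf b+\mathbf x(\mathbf x^\top\mathbf w)$. Hence a pseudo reward leaves the ridge solution unchanged. Lemma 3 holds however the bins are filled, so the current matrix $\hat{\mathbf A}$ of the bin satisfies

$$\mathbf A^s_{t,a}\preceq\hat{\mathbf A}\preceq\mathbf A^s_{t+1,a}\preceq(1+h_t)\mathbf A^s_{t,a}.$$

Inverting gives both inequalities. ∎

**Theorem 2.** *With probability at least $1-\delta$, SupLinUCBPR-ER satisfies (3). In particular, for any $\gamma\in[1/\sqrt{nT},\,1/\sqrt T]$, its regret is $\mathcal O(\sqrt{dn^2TK\ln^3(nTK/\delta)})$.*

*Proof.* Each stage still reads only its own bins, and its widths still involve no rewards, so the proof of Lemma 1 applies as written. Lemmas 2 and 3 do not depend on how the widths are computed. By Lemma 4, the estimates are still $\mathbf x_\tau^\top\mathbf w^s_{t,a}$, and (4) holds because $(1+\alpha)/\sqrt2=\sqrt2+\sqrt{2L}$. The proof of Theorem 1 uses nothing else. ∎

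## 5 An Artificial Example

The theorems of [8] carry the names LinUCB and LinUCBPR-ER, although their proofs concern the master versions. We show that the theorems must be read in this way.

Plain LinUCB keeps one ridge regression per action, trained on all the data of that action. It plays the action with the largest score $\mathbf x^\top\mathbf w_a+\alpha\sqrt{\mathbf x^\top\mathbf A_a^{-1}\mathbf x}$. For $n=1$, it coincides with plain LinUCBPR-ER. The example below accumulates the negative bias of adaptive sampling [12] over many coordinates, as Hamidi and Bayati [6] did for Thompson sampling.

**Proposition 1.** *Let $\alpha>0$ be arbitrary, and let $m\ge1200\max\{\alpha^2,4\}$ and $T\ge3m$ be integers. There is an instance with $n=1$, $K=2$ and $d=m+1$ on which plain LinUCB has regret at least $(T-3m)/\sqrt2-10\sqrt T$ with probability at least $0.99$.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis, and put $\mathbf u_1=\mathbf e_0$, $\mathbf u_2=\mathbf 0$ and $\sigma=\min\{1,\alpha/2\}$. The noise of action 1 is uniform on $\{-\sigma,\sigma\}$, and action 2 has no noise. Present each of $\mathbf e_1,\dots,\mathbf e_m$ three times in a row. Afterwards, always present the unit vector

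$$\mathbf z=\frac1{\sqrt2}\Big(\mathbf e_0+\frac1{\sqrt m}\sum_{j=1}^m\mathbf e_j\Big).$$

The matrices stay diagonal during the first $3m$ steps. After an action is played once on $\mathbf e_j$, its score there is at most $\sigma/2+\alpha/\sqrt2<\alpha$, so the other action is played next. At the third presentation the uncertainties are equal, and action 1 is played exactly when its first reward on $\mathbf e_j$ was $+\sigma$.

Coordinates $1,\dots,m$ of $\mathbf w_1$ are therefore independent. Each equals $-\sigma/2$, $0$ or $2\sigma/3$ with probability $1/2$, $1/4$ or $1/4$, respectively, and has mean $-\sigma/12$. By Hoeffding's inequality, their sum is at most $-m\sigma/24$ except with probability $e^{-m/392}\le e^{-12}$. Coordinate $0$ is zero.

On this event, the score of action 1 at $\mathbf z$ is at most $-\sigma\sqrt{m/1152}+\alpha<0$. The score of action 2 is never negative. So action 1 is never played again, and each remaining step has gap $1/\sqrt2$. By (1), $Y\ge-10\sqrt T$ except with probability at most $e^{-12}$. The claim follows from (2). ∎

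For $\delta=1/2$ and $\alpha=\mathcal O(\sqrt{\ln T})$, we may take $d=\mathcal O(\ln T)$. The plain algorithms then have regret $\Omega(T)$, while the bound of Theorems 1 and 2 is $\mathcal O(\sqrt T\ln^2T)$.

## 6 Conclusion

We proved both regret bounds of Huang and Lin from first principles, with explicit constants and no restriction relating $d$, $K$, $n$ and $T$. Beyond the confidence and elimination steps, the proof needs only the trace $h_t$. Piles with $h_t\le1$ have valid confidence intervals, with or without pseudo rewards, and their total uncertainty is small. The same determinant bound shows that the other piles are few.
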